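# Elastic Laws Attainable by Topology and Gap Design Including Unilateral Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which stress–strain laws can be obtained from one linear elastic solid by designing pores, frictionless cracks, and initial gaps. The setting is three-dimensional, with small displacements and periodic polyhedral cells, and a law counts as attained if its energy is a pointwise limit of cell energies. At a prescribed limiting volume fraction, a nonnegative energy is attainable if and only if its square root is convex and a single sequential laminate of that volume fraction bounds all its tangent stiffnesses. This solves the G-closure problem for a porous solid with unilateral contact.

The problem in which no material may be removed is also solved. With cracks of zero gap alone, the attainable energies are exactly those obtained by splitting the energy of the solid into two convex parts, positively homogeneous of degree two, and discarding a part that vanishes under hydrostatic pressure. A corresponding result holds for gaps of either sign with prescribed total volume. The proofs use a mechanism of wedges and struts that occupies a vanishing part of the cell.

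**Key Words.** Unilateral contact, structural optimization, gap design, G-closure, cracked media, tension–compression splits.

## 1. Introduction

A design problem usually asks for the structure that is best for a given load. Behind all such problems lies the question of which mechanical responses can be produced at all from a given amount of material. For periodic structures, this is called the G-closure problem. The present work treats it for structures whose parts may touch, slide, and separate. The response is then nonlinear, and the set to be found is an infinite-dimensional set of energy functions.

Our starting point is the work of Klarbring, Petersson, and Rönnqvist (Ref. 1). They designed both the material distribution and the contact gaps of a truss, with prescribed totals of each. For one load, they reduced the search for the stiffest truss with uniform contact forces to linear programming. Further convex formulations of stiffness design with contact were given by Kočvara, Zibulevsky, and Zowe (Ref. 2) and Kanno (Ref. 3). We keep the two kinds of design variables and the two totals of Ref. 1, pass to a continuum cell, and ask for the whole response.

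Much is known in the absence of contact. Francfort and Murat (Ref. 4) computed the tensors of sequential laminates, and Avellaneda (Ref. 5) showed that these bound all mixtures of two well-ordered phases. With unrestricted moduli, linear responses were characterized by Milton and Cherkaev (Ref. 6), Camar-Eddine and Seppecher (Ref. 7), and, for spring networks, Guevara Vasquez, Milton, and Onofrei (Ref. 8). Milton, Briane, and Harutyunyan (Ref. 9) partly described the linear G-closure of a given solid and void. Recently, Bogdan (Ref. 10) described it, for an isotropic solid, as the set of nonnegative tensors lying below the laminates.

The cell problem for cracks with unilateral contact goes back to Sanchez-Palencia (Ref. 11); see also Leguillon and Sanchez-Palencia (Ref. 12). These works derive the law of a given crack pattern. Concerning the inverse question, Huang, Panozzo, and Zorin (Ref. 13) designed cells with self-contact numerically, and Milton (Ref. 14) characterized the finite motions of periodic unimode linkages. We know of no earlier characterization of the energies attainable with contact from a given solid.

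For three-dimensional cells, small displacements, and frictionless contact, we prove the following:

- (i) up to closure, the only restrictions on the energy at a given volume fraction are convexity of its square root and one laminate bound on its tangent stiffness (Theorem 3.1);
- (ii) if there are no pores and the total gap volume is prescribed, there is exactly one further restriction, which comes from the state of uniform contact pressure (Theorem 3.2);
- (iii) several tension–compression splits used in damage mechanics are limits of crack patterns, whereas uniform degradation of the stiffness is not (Section 9).

Two ideas are taken from Ref. 1. Summing the contact constraints, as in its Lemma 3.1, gives the restriction in (ii). Also, the potential energy is there minimized over gaps as well as displacements; here, sliding wedges let the structure perform such a minimization itself, for each load. The placing of a mechanism in thin walls between blocks of stiff material follows Ref. 9. The synthesis of linear relations by linkages is in the spirit of Refs. 7 and 8.

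## 2. Equations of the State Problem

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices and let $Y=(0,1)^3$. For a symmetric operator $L$ on $\mathbb S$, put $Q_L(\xi)=\frac12\,\xi:L\xi$. The solid has a fixed positive definite elasticity tensor $C$, which need not be isotropic, and we write $Q=Q_C$. Further, $x_+=\max\{x,0\}$, $x_-=(-x)_+$, and periodic means $\mathbb Z^3$-periodic.

A *design* $M$ is specified on a periodic, face-to-face tetrahedral mesh of $\mathbb R^3$ with finitely many tetrahedra per period. Each tetrahedron is solid or void. Each face shared by two solid tetrahedra is either bonded or a *crack*, and each crack $F$ has an initial gap $g_F\in\mathbb R$. A negative gap is an interference fit. The mesh is arbitrary, so any periodic arrangement of finitely many polyhedral bodies per cell can be described in this way.

For $\xi\in\mathbb S$, the set $\mathcal U(\xi)$ of admissible displacements consists of the fields $u$ that are $H^1$ on each solid tetrahedron and satisfy

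$$u(x+z)=u(x)+\xi z,\qquad z\in\mathbb Z^3, \tag{1}$$

$$[u]=0\ \text{ on bonded faces},\qquad [u]\cdot\nu+g_F\ge0\ \text{ on cracks}. \tag{2}$$

Here, $[u]$ is the jump in the direction of the unit normal $\nu$. Only designs with $\mathcal U(0)\ne\emptyset$ are considered. Addition of the field $\xi x$ then shows that every $\mathcal U(\xi)$ is nonempty. With $e(u)$ denoting the symmetric gradient, the effective energy is defined by

$$W_M(\xi)=\inf_{u\in\mathcal U(\xi)}\mathcal E(u),\qquad \mathcal E(u)=\int_{Y\cap\,\mathrm{solid}}Q(e(u))\,dx. \tag{3}$$

The solid volume per period is denoted by $\theta(M)$, and the gap volume per period by

$$\gamma(M)=\sum_F g_F|F|.$$

A design is *pore-free* if all its tetrahedra are solid. An energy is called *homogeneous* if $W(t\xi)=t^2W(\xi)$ for all $t\ge0$.

## 3. Attainable Energies

**3.1. Prescribed Volume of Material.** For a unit vector $n$, define the operator $\Gamma(n)$ on $\mathbb S$ by

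$$\tfrac12\,\sigma:\Gamma(n)\sigma=\max_{b\in\mathbb R^3}\{b\cdot\sigma n-Q(\operatorname{sym}(b\otimes n))\}.$$

Then $0\le\Gamma(n)\le C^{-1}$. For a probability measure $\mu$ on the unit sphere, put $\Gamma_\mu=\int\Gamma\,d\mu$. The sequential laminates of solid and void have the tensors

$$L_{\theta,\mu}=C-(1-\theta)(C^{-1}-\theta\Gamma_\mu)^{-1},\quad 0<\theta<1,\qquad L_{1,\mu}=C. \tag{4}$$

**Theorem 3.1.** Let $0<\theta\le1$ and $W:\mathbb S\to[0,\infty)$. There exist designs $M_j$ with $\theta(M_j)\to\theta$ and $W_{M_j}\to W$ pointwise if and only if:

- (A1) $\sqrt W$ is convex;
- (A2) $Q_{L_{\theta,\mu}}-W$ is convex for some $\mu$.

The designs can be taken with nonnegative gaps if and only if, in addition, $W(0)=0$. They can be taken with zero gaps if and only if, in addition, $W$ is homogeneous.

Condition (A2) says that $\nabla^2W\le L_{\theta,\mu}$ in the sense of distributions. The same laminate must serve at all strains.

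**3.2. Cracks without Pores.** Put $\kappa=I:C^{-1}I$. The strain of the intact solid under unit hydrostatic pressure is $-C^{-1}I$.

**Theorem 3.2.** Let $W:\mathbb S\to[0,\infty)$.

(a) Given $\gamma\in\mathbb R$, the function $W$ is a pointwise limit of energies of pore-free designs with $\gamma(M)=\gamma$ if and only if $\sqrt W$ and $Q-W$ are convex and

$$W(\xi)\ge(\operatorname{tr}\xi+\gamma)_-^2/(2\kappa),\qquad\xi\in\mathbb S. \tag{5}$$

(b) The function $W$ is a pointwise limit of energies of pore-free designs with all gaps zero if and only if $W$ is homogeneous, $W$ and $Q-W$ are convex, and

$$W(-C^{-1}I)=Q(-C^{-1}I). \tag{6}$$

**3.3. Known Results.** For $0<\varepsilon<1$, consider bonded periodic mixtures of the phases $C$ and $\varepsilon C$, where $C$ has volume fraction $\theta$. Put

$$L^\varepsilon_{\theta,\mu}=C-(1-\theta)\big((1-\varepsilon)^{-1}C^{-1}-\theta\Gamma_\mu\big)^{-1}.$$

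We use the following facts.

- (F1) The effective tensor of each such mixture is at most $L^\varepsilon_{\theta,\mu}$ for some $\mu$.
- (F2) Each $L^\varepsilon_{\theta,\mu}$ is a limit of effective tensors of such mixtures.
- (F3) On a body made of finitely many tetrahedra connected through bonded faces, each field $u$ differs from an infinitesimal rigid motion by at most $c\|e(u)\|_{L^2}$ in $H^1$, and hence in $L^4$ on every face.

For (F1) and (F2), see Refs. 4 and 5, Chapter 2 of Ref. 15, and Section 23.3 of Ref. 16. Fact (F3) combines the Korn and trace inequalities. Its constant stays bounded under bi-Lipschitz changes of the body that tend to the identity in $W^{1,\infty}$, since the resulting error $o(1)\|\nabla u\|_{L^2}$ can be absorbed.

## 4. Necessary Conditions

**Lemma 4.1.** The conditions of Theorems 3.1 and 3.2(a) are necessary.

**Proof.** Conditions (1) and (2) define a convex set of pairs $(\xi,u)$, and $\sqrt{\mathcal E}$ is a seminorm. Hence, $\sqrt{W_M}$ is convex. Nonnegative gaps give $W_M(0)=0$, and zero gaps give homogeneity. These properties pass to limits.

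Let $\varphi\in H^1_{\rm loc}(\mathbb R^3)$, with $\varphi-\zeta x$ periodic and $\zeta\in\mathbb S$. If $u\in\mathcal U(\xi)$, then $u\pm\varphi\in\mathcal U(\xi\pm\zeta)$. The parallelogram law gives

$$W_M(\xi+\zeta)+W_M(\xi-\zeta)-2W_M(\xi)\le2\mathcal E(\varphi).$$

The choice $\varphi=\zeta x$ bounds the left side by $2Q(\zeta)$. By filling the voids with $\varepsilon C$ and using (F1), we also obtain the bound $\zeta:L^\varepsilon_{\theta(M),\mu}\zeta$, with $\mu$ independent of $\xi$ and $\zeta$. If $\theta<1$, apply this to $M_j$ with $\varepsilon_j\to0$, and extract a weak limit of the measures. In either case, $Q_{L_{\theta,\mu}}-W$ is continuous and midpoint convex, which proves (A2).

For a pore-free design, the divergence theorem and (2) give

$$\int_Y\operatorname{tr}e(u)\,dx=\operatorname{tr}\xi-\sum_F\int_F[u]\cdot\nu\le\operatorname{tr}\xi+\gamma.$$

Since $Q(e)\ge-p\operatorname{tr}e-\kappa p^2/2$, it follows that

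$$W(\xi)\ge-p(\operatorname{tr}\xi+\gamma)-\kappa p^2/2,\qquad p\ge0. \tag{7}$$

This is equivalent to (5). □

**Lemma 4.2.** Suppose that $W\ge0$ is homogeneous and that $W$ and $Q-W$ are convex. Then, $\sqrt W$ is convex, and (6) is equivalent to (5) with $\gamma=0$.

**Proof.** The function $\sqrt W$ is the gauge of the convex set $\{W\le1\}$. The function $Q-W$ is convex and homogeneous, and therefore nonnegative. Thus, (5) evaluated at $-C^{-1}I$ gives (6).

Conversely, under (6), the convex function $W\le Q$ touches $Q$ at $-pC^{-1}I$ for each $p\ge0$. Any subgradient of $W$ there equals the gradient $-pI$ of $Q$. The subgradient inequality is (7). □

Necessity in Theorem 3.2(b) follows from the two lemmas.

## 5. Reduction to a Model Energy

A *perforated solid* $\omega$ is obtained from $\mathbb R^3$ by removing finitely many disjoint closed cubes contained in $Y$, possibly none, together with their periodic copies. It has no cracks. By (F3) and extension into the cavities, its effective energy is $Q_L$ for some $L>0$, and the infimum in (3) is attained.

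**Lemma 5.1.** Given $\theta$, $\mu$, and $0<\tau<1$, there is a perforated solid with $|\theta(\omega)-\theta|\le2\tau$ and $L\ge(1-\tau)L_{\theta,\mu}$.

**Proof.** For $\theta=1$, take $\omega=\mathbb R^3$. Otherwise, consider a cube from which a concentric cube has been removed, leaving a shell of relative volume $\tau$. By (F3) and Sobolev extension, each field on the shell extends to the whole cube with its energy multiplied by at most some $c_\tau>1$. This constant is independent of the size of the cube. Put $\varepsilon=1/c_\tau$.

By (F2), there is a mixture whose tensor $A$ satisfies

$$A>(1-\tau)L^\varepsilon_{\theta,\mu}\ge(1-\tau)L_{\theta,\mu}.$$

For fixed $\varepsilon$, effective tensors are continuous under convergence of the phases in measure. We may therefore assume that the phases are unions of cubes of a grid in $Y$, with volume fraction within $\tau$ of $\theta$. Replace each cube of phase $\varepsilon C$ by a shell of phase $C$. The extension property gives $L\ge A$. □

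Next, we consider the model energies

$$\widehat W(\xi)=\min_{\eta\in\mathbb S}\{Q_L(\xi-\eta)+\widehat\Phi(\eta)\},\qquad \widehat\Phi(\eta)=\tfrac12\max_{1\le i\le r}\ell_i(\eta)_+^2, \tag{8}$$

where the $\ell_i$ are affine functions.

**Lemma 5.2.** Let $L>0$, and suppose that $\sqrt W$ and $Q_L-W$ are convex. Put

$$\Phi(\eta)=\sup_\xi\{W(\xi)-Q_L(\xi-\eta)\}.$$

Then,

$$W(\xi)=\min_\eta\{Q_L(\xi-\eta)+\Phi(\eta)\}. \tag{9}$$

Moreover, $W$ is a pointwise limit of energies (8) with $\widehat\Phi\le\Phi$. One can take $\ell_i(0)\le0$ if $W(0)=0$, and $\ell_i(0)=0$ if $W$ is homogeneous.

**Proof.** Formula (9) is the usual inversion of a Moreau envelope. The inequality $\le$ holds by definition. Equality holds for any $\eta$ such that $L\eta$ is a subgradient of $Q_L-W$ at $\xi$.

Write $\sqrt{2W}=\sup_i(\lambda_i)_+$ with countably many affine functions $\lambda_i$. If $W(0)=0$, then $\lambda_i(0)\le0$. If $W$ is homogeneous, the $\lambda_i$ can be taken linear. Since $Q_L-W$ has an affine minorant, comparison of the growth at infinity gives

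$$q_i:=\nabla\lambda_i:L^{-1}\nabla\lambda_i\le1.$$

Using $x_+^2/2=\sup_{t\ge0}(tx-t^2/2)$ and maximizing first over $\xi$, we find

$$\Phi(\eta)=\sup_i\,\sup_{t\ge0}\{t\lambda_i(\eta)-(1-q_i)t^2/2\}.$$

Consequently, the functions

$$\widehat\Phi_j(\eta)=\max_{i\le j}\frac{\lambda_i(\eta)_+^2}{2(1-q_i+1/j)}$$

increase to $\Phi$. For fixed $\xi$, the corresponding minimizers in (8) are bounded. If $\bar\eta$ is a limit point, then

$$\lim_j\widehat W_j(\xi)\ge Q_L(\xi-\bar\eta)+\widehat\Phi_k(\bar\eta)\qquad\text{for every }k.$$

Letting $k\to\infty$ and using (9), we obtain $\widehat W_j(\xi)\to W(\xi)$. □

## 6. A Family of Designs

Fix a perforated solid $\omega$ with tensor $L$, and fix an energy (8). We carve from $\omega$ a design $M_{\rho,\Lambda}$, where $1/\rho$ is a large integer and $\Lambda$ is a large amplification factor.

The design consists of blocks. Neighboring blocks in direction $e_k$ are forced to have relative displacement $\eta e_k$, and a mechanism stores the energy $\widehat\Phi(\eta)$. Slender wedges transmit the motion to this mechanism, multiplying displacements by $\Lambda$ and dividing forces by $\Lambda$. For this reason, the mechanism can be made of very little material.

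**6.1. Core and Latches.** Let $\rho$ be so small that the cavities in $Y$ lie in $(2\rho,1-2\rho)^3$. Define the *core* and the *wall region* by

$$D_\rho=\omega\cap(0,1-\rho)^3,\qquad R_\rho=Y\setminus[0,1-\rho]^3.$$

The wall region is connected. It is void except for the parts described below.

The slab between $D_\rho$ and $D_\rho+e_k$ is divided into cubes $H$ of side $\rho$, called *housings of type* $k$. The adjacent cubes $H^\pm=H\pm\rho e_k$ lie in the two cores.

Each housing contains six disjoint *latches*, one for each $m\in\{\pm e_1,\pm e_2,\pm e_3\}$. A latch is an axis-parallel cube of side $6h$, where $h$ is a small fixed multiple of $\rho$. Choose a coordinate vector $a\perp m$, and measure $y$ from the center of the latch. Two cracks of zero gap, on the planes

$$y\cdot m=-h,\qquad y\cdot(m+a/\Lambda)=h, \tag{10}$$

divide it into a *lower jaw*, a *wedge*, and an *upper jaw*, in the order of increasing $y\cdot m$.

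A *rod* is a thin, possibly bent, polyhedral bar bonded at both ends. One rod joins the face $y\cdot m=-3h$ to $H^-$, and another joins the face $y\cdot m=3h$ to $H^+$. The twelve rods are disjoint and run inside $H$. For each type $k$, this arrangement is a scaled copy of one fixed arrangement, whose free space is connected. Only the second plane in (10) depends on $\Lambda$.

**6.2. Sliders and Struts.** Consider the inequalities

$$m\cdot\eta e_k\le s_{H,m}\quad\text{for every latch},\qquad \ell_i(\eta)\le t\quad\text{for } i=1,\dots,r, \tag{11}$$

where $k$ is the type of $H$. The unknowns are the $s_{H,m}$, the six entries of $\eta\in\mathbb S$, and $t$. By introducing upper bounds for partial sums as further unknowns, we replace (11) by inequalities of the form

$$\alpha_1z_1+\alpha_2z_2+\alpha_3z_3\le\beta,\qquad\alpha_3\ne0. \tag{12}$$

Each $\beta$ is zero or one of the numbers $-\ell_i(0)$. Every solution of (11) extends to a solution of (12), and every inequality in (11) is a sum of inequalities (12).

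Each unknown $z$ is represented by a body, its *slider*, with a sliding direction $a_z$. For $z=s_{H,m}$, this is the vector $a$ of the latch. Otherwise, $a_z=e_1$. A slider consists of small cubes, called *lugs*, joined by rods. Other lugs are joined by rods to the core, and together with it they form the *frame*.

A *strut* from a body $B$ to a body $B'$ in direction $\nu$ is a straight prism of length $l$ with a square section of side $\delta$. Its two ends are cracks, at which it rests against faces of $B$ and $B'$ perpendicular to $\nu$. Its axial stiffness is

$$E_\nu\delta^2/l,\qquad E_\nu=\big((\nu\otimes\nu):C^{-1}(\nu\otimes\nu)\big)^{-1}.$$

Unless otherwise stated, $\delta=\Lambda^{-3/4}$ and both gaps are zero. Struts are used in four ways.

(i) *Guides.* For each slider and each of two orthonormal vectors $b\perp a_z$, take four lugs of the slider with affinely independent centers. From each of them, two struts run in the directions $\pm b$, along the line through its center, to lugs of the frame.

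(ii) *Joints.* For each inequality (12), choose linearly independent vectors $N_1,N_2,N_3$ with

$$N_i\cdot a_{z_i}=-\alpha_i.$$

They can be chosen successively, because the plane containing the choices for $N_3$ misses the origin. Put $N_0=-N_1-N_2-N_3$. The joint is a small tetrahedron with outer normals $N_i/|N_i|$. Four struts run outward along the normal rays from its incenter. Strut $i=1,2,3$ ends at a lug of the slider of $z_i$. Strut $0$ ends at a lug of the frame and has the gap $\Lambda\beta/|N_0|$ at one end.

(iii) *Drivers.* For each latch, a short strut runs in direction $a$ from a lug of the slider of $s_{H,m}$ to the wedge. Its axis lies on the line through the center of the latch.

(iv) *Spring.* One strut runs in direction $a_t$ from a lug of the slider of $t$ to a lug of the frame. Its side is chosen so that $E_\nu\delta^2/l=\Lambda^{-2}$.

**6.3. Assembly.** Place the guides, joints, drivers, and spring disjointly in the free space of $R_\rho$. Then add the rods that connect the lugs of each slider and of the frame.

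This step uses three dimensions. Removing finitely many polygonal arcs does not disconnect a connected open subset of $\mathbb R^3$. Thus, the rods can follow disjoint arcs that avoid all other parts and all strut axes. If the rods are thin and $\Lambda$ is large, there are no other contacts, and the remaining free space $Z\subset R_\rho$ is connected.

For fixed $\rho$, the frame, sliders, joints, and strut axes are independent of $\Lambda$. Repeating the cell periodically defines $M_{\rho,\Lambda}$. We have

$$\theta(\omega)-3\rho\le\theta(M_{\rho,\Lambda})\le\theta(\omega). \tag{13}$$

All gaps are nonnegative if all $\ell_i(0)\le0$, and all are zero if all $\ell_i(0)=0$.

## 7. Convergence of the Energies

Write $W_{\rho,\Lambda}$ for the energy of $M_{\rho,\Lambda}$, and fix $\xi$. The symbols $O$ and $o$ refer to $\Lambda\to\infty$ at fixed $\rho$. Constants denoted by $c$ are independent of both $\rho$ and $\Lambda$.

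**Lemma 7.1.** For each small $\rho$,

$$\limsup_{\Lambda\to\infty}W_{\rho,\Lambda}(\xi)\le\widehat W(\xi).$$

**Proof.** Given $\eta\in\mathbb S$, put $s_{H,m}=m\cdot\eta e_k$ and $t=\max_i\ell_i(\eta)_+$. Extend these values to a solution of (12). On all parts except the struts, let $v$ be the following translation:

- zero on the frame and on the lower jaws and their rods;
- $\eta e_k$ on the upper jaws and their rods in housings of type $k$;
- $(\Lambda s_{H,m}+a\cdot\eta e_k)a$ on each wedge;
- $\Lambda z a_z$ on the slider of $z$;
- $\Lambda b$ on each joint, where $b\cdot N_i=-\alpha_iz_i$ for $i=1,2,3$.

Extend $v$ by (1), with $\eta$ in place of $\xi$. It is continuous across bonded faces, and its normal jump on both cracks (10) is zero.

A strut from $B$ to $B'$ with total gap $g$ must shorten by

$$d_0=((v_B-v_{B'})\cdot\nu-g)_+.$$

For the guides, $d_0=0$. The same holds for the joints, since $b\cdot N_0=\sum\alpha_iz_i\le\beta$. For the drivers, $d_0=O(1)$, and for the spring, $d_0=\Lambda t$.

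Add a skew matrix to $E_\nu C^{-1}(\nu\otimes\nu)$ to obtain a matrix $G$ with $G\nu=\nu$. On the strut, put

$$v(x)=v_0-(d/l)\,G(x-x_0), \tag{14}$$

where $x_0$ is the center of its first end. This field varies by $O(\delta d)$ over each section. It therefore satisfies both end conditions for a suitable $v_0=O(\Lambda)$ and $d=(1+O(\delta))d_0$. Its energy is $E_\nu\delta^2d^2/(2l)$. Summing over the struts gives

$$\mathcal E(v)\to t^2/2=\widehat\Phi(\eta).$$

Let $U$ solve the cell problem on the uncut solid $\omega$ for the strain $\xi-\eta$. It has no jumps, so $U+v\in\mathcal U(\xi)$. The strain $e(v)$ is bounded in $L^2$ and is supported on sets of vanishing volume. The cross term in the energy therefore tends to zero, and

$$\limsup\mathcal E(U+v)\le Q_L(\xi-\eta)+\widehat\Phi(\eta).$$

Minimizing over $\eta$ completes the proof. □

**Lemma 7.2.** It holds that

$$\liminf_{\rho\to0}\ \liminf_{\Lambda\to\infty}W_{\rho,\Lambda}(\xi)\ge\widehat W(\xi).$$

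**Proof.** Fix $\rho$, and take admissible fields $u=u_\Lambda$ along a sequence whose energies tend to the inner lower limit. By Lemma 7.1, we may assume $\mathcal E(u)\le\widehat W(\xi)+1$. Subtract one rigid motion from the whole field so that, by (F3),

$$\|u\|_{H^1(D_\rho)}\le c.$$

Conditions (2) and the energy are unchanged. Condition (1) now holds with $\xi+A$ in place of $\xi$, where $A$ is skew and is not yet known to be bounded.

*Step 1: Struts.* On each slider, joint, and wedge $B$, fact (F3) gives a rigid motion $\Lambda r_B$ such that $u-\Lambda r_B$ is $O(1)$ in $L^4(\partial B)$. On the frame, this holds with $r_B=0$. By the Hölder inequality, the mean of $u-\Lambda r_B$ over the end of a strut is $O(\delta^{-1/2})=O(\Lambda^{1/2})$.

Let $d$ be the mean axial displacement of a strut at its first end minus that at its second end. The axial component of a rigid motion is constant along the axis. Averaging the two contact conditions therefore gives

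$$(r_B-r_{B'})(x)\cdot\nu\le(g+d)/\Lambda+o(1) \tag{15}$$

at any point $x$ on the line of the axis.

Since $Q(e)\ge E_\nu(\nu\cdot e\nu)^2/2$, the Jensen inequality shows that the strut stores at least $E_\nu\delta^2d^2/(2l)$. For every strut except the spring, it follows that $d=O(\Lambda^{3/4})$. For these struts, the term $d/\Lambda$ can be dropped from (15).

*Step 2: Mechanism.* For a slider, the guides give $r_B(x)\cdot b=o(1)$ at four affinely independent points, for each of the two vectors $b$. The only rigid motions for which these eight numbers vanish are the translations along $a_z$. Hence,

$$r_B=za_z+o(1)$$

for some number $z=z_\Lambda$. This assigns a value to each unknown in (12).

At a joint, apply (15) at the incenter, multiply by $|N_i|$, and add. The motion of the joint cancels because $\sum_{i=0}^3N_i=0$. What remains is (12), up to $o(1)$. Consequently, (11) holds up to $o(1)$.

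By (15), the spring has $d/\Lambda\ge t-o(1)$. Its energy is thus at least

$$\tfrac12\big(\max_i\ell_i(\eta)-o(1)\big)_+^2. \tag{16}$$

For a wedge $B$, let $w$ be the value of $\Lambda r_B$ at the center of its latch. The driver gives

$$w\cdot a/\Lambda\ge s_{H,m}-o(1)\ge m\cdot\eta e_k-o(1). \tag{17}$$

*Step 3: Latches.* Let $u_H^\pm$ be the mean of $u$ on $H^\pm$, and put

$$\epsilon_H=\rho^{-1/2}\big(\|\nabla u\|_{L^2(H^-\cup H^+)}+\|e(u)\|_{L^2(H\cap\,\mathrm{solid})}\big).$$

The gradient of $u$ is periodic, and the cubes involved have bounded overlap. Hence,

$$\sum_H\rho^2\epsilon_H^2\le c\rho. \tag{18}$$

On each plane (10), take the disk of radius $h$ centered at the point nearest to the center of the latch. Apply (F3), rescaled by $\rho$, to the wedge, and to each jaw together with its rod and its cube $H^\pm$. The constants are uniform in $\Lambda$.

On its disk, the mean displacement of a jaw is then within $c\epsilon_H$ of $u_H^\pm$. Here, the rotation of the jaw is controlled by the gradient term in $\epsilon_H$. The mean normal displacement of the wedge is within $c\epsilon_H$ of the normal component of $w$. Its rotation does not contribute, by the choice of the disk. The averaged contact conditions become

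$$(w-u_H^-)\cdot m\ge-c\epsilon_H,\qquad (u_H^+-w)\cdot(m+a/\Lambda)\ge-c\epsilon_H.$$

Add these inequalities, use (17), and let $m$ take its six values. We obtain

$$|u_H^+-u_H^--\eta e_k|\le c\epsilon_H+c|u_H^+|/\Lambda+o(1). \tag{19}$$

Let $f_H(u)$ be the mean of $u$ on $H^-$ minus its mean on $H^+-e_k$. Both cubes lie in $D_\rho$, so both means are $O(1)$. With $\zeta=\xi-\eta+A$, the left side of (19) equals $|\zeta e_k-f_H(u)|$. Therefore,

$$|\zeta|=O(1)+O(|A|/\Lambda).$$

Since $|\zeta|^2=|\xi-\eta|^2+|A|^2$, both $A$ and $\eta$ are bounded.

Along a subsequence, $\eta\to\eta_\rho$, $\zeta\to\zeta_\rho$, and $u\rightharpoonup u_\rho$ in $H^1(D_\rho)$, with $\operatorname{sym}\zeta_\rho=\xi-\eta_\rho$. From (16), (18), and (19),

$$\liminf_{\Lambda\to\infty}W_{\rho,\Lambda}(\xi)\ge\int_{D_\rho}Q(e(u_\rho))\,dx+\widehat\Phi(\eta_\rho), \tag{20}$$

$$\sum_{H\text{ of type }k}\rho^2|f_H(u_\rho)-\zeta_\rho e_k|^2\le c\rho. \tag{21}$$

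*Step 4: Thin walls.* Extend $u_\rho$ to $\omega\cap Y$ by reflection in the planes $x_k=1-\rho$. The extensions are bounded in $H^1$.

Use the scaled trace and Poincaré inequalities on $H^+-e_k$ and on the box formed by $H^-$ and $H$. They allow us to replace the means in (21) by traces, which gives

$$\big\|u_\rho|_{x_k=1}-u_\rho|_{x_k=0}-\zeta_\rho e_k\big\|^2_{L^2((0,1-\rho)^2)}\le c\rho.$$

In particular, $\zeta_\rho$ and $\eta_\rho$ are bounded.

Take a sequence $\rho\to0$ realizing the outer lower limit, along which $\zeta_\rho\to\bar\zeta$, $\eta_\rho\to\bar\eta$, and $u_\rho\rightharpoonup\bar u$. Then, $\bar u-\bar\zeta x$ has equal traces on opposite faces of $Y$. After subtraction of a rotation, $\bar u$ is admissible on $\omega$ for the strain $\xi-\bar\eta$.

Weak lower semicontinuity, applied on each fixed core, shows that the lower limit of the right side of (20) is at least

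$$Q_L(\xi-\bar\eta)+\widehat\Phi(\bar\eta)\ge\widehat W(\xi).\qquad\square$$

It remains to remove the need for void. Let $\omega=\mathbb R^3$, so that $L=C$, and let $\gamma\in\mathbb R$. Take a mesh compatible with $Y$ and with all parts. Make every tetrahedron in $Z$ solid, and make all its faces cracks.

Give these new cracks zero gap, except for one face $F_0$ interior to $Z$. Its gap $g_0$ is chosen to make the total gap volume equal to $\gamma$. The gaps at the struts have volume $O(\Lambda\delta^2)=o(1)$, so

$$g_0|F_0|=\gamma+o(1).$$

Denote the energy of this pore-free design by $W'_{\rho,\Lambda}$. The next lemma shows that the filling accommodates the motion of the mechanism, as a fluid would.

**Lemma 7.3.** We have $W'_{\rho,\Lambda}\ge W_{\rho,\Lambda}$. If $\operatorname{tr}\eta+\gamma\ge0$, then

$$\limsup_{\Lambda\to\infty}W'_{\rho,\Lambda}(\xi)\le Q(\xi-\eta)+\widehat\Phi(\eta).$$

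**Proof.** The first claim follows by restricting admissible fields to the original parts. For the second, we extend the field $v$ of Lemma 7.1 to $Z$.

Define an outward normal displacement $\tilde q$ on $\partial Z$ as follows. Inside $Y$, it is that of the adjacent part. On $x_k=0$, it is zero, and on $x_k=1$, it is $\eta_{kk}$. The last two values agree with the motion of the cores and with (1) for the strain $\eta$. The divergence theorem gives

$$\int_{\partial Z}\tilde q=\operatorname{tr}\eta-\int_{Y\setminus Z}\operatorname{tr}e(v)\,dx-\sum_F\int_F[v]\cdot\nu,$$

where the sum is over the original cracks. The latches contribute nothing. Each strut, including its ends, contributes $O(\Lambda\delta^2)=o(1)$.

On each mesh face of $\partial Z$, replace $\tilde q$ by its minimum $q$ on that face. This can only open the contact. A change occurs only on the sides of struts. Since $G\nu=\nu$ in (14), the change there is $O(\delta d)=O(1)$, on an area $O(\delta)$. Thus,

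$$V:=\int_{\partial Z}q=\operatorname{tr}\eta+o(1).$$

Put

$$J=\max\{V,-g_0|F_0|\},\qquad\chi=(V-J)/(3|Z|).$$

The volume $|Z|$ stays away from zero as $\Lambda\to\infty$. The assumption on $\operatorname{tr}\eta$ therefore gives $\chi\to0$.

We now assign a constant normal displacement to each face of each tetrahedron $T\subset Z$, subject to three requirements:

- on $\partial Z$, its value is $q$;
- across interior faces, it has no jump, except for the jump $J/|F_0|\ge-g_0$ on $F_0$;
- the total outward flux of each $T$ is $3\chi|T|$.

This is a flow problem without capacity constraints on the face-adjacency graph of the tetrahedra. The graph is connected because $Z$ is connected. The only solvability condition is thus $3\chi|Z|+J=V$, which holds.

On a tetrahedron, any four constant normal displacements with total flux $3\chi|T|$ are those of a field $b_T+\chi x$. This is the lowest-order Raviart–Thomas–Nédélec element (Ref. 17). These fields extend $v$ admissibly, with strain $\chi I\to0$ in $Z$. Adding $(\xi-\eta)x$ and arguing as in Lemma 7.1 proves the claim. □

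## 8. Sufficiency

Finite convex functions that converge on a dense set converge locally uniformly; see Theorem 10.8 of Ref. 18. By a diagonal argument, it is therefore enough to approximate $W$ on an arbitrary finite set of strains.

**Proof of Theorem 3.1.** Necessity is Lemma 4.1. Suppose that (A1) and (A2) hold, and take $\omega$ and $L$ from Lemma 5.1. Since $L\ge(1-\tau)L_{\theta,\mu}$, the function $Q_L-(1-\tau)W$ is convex.

By Lemma 5.2, $(1-\tau)W$ is approximated by energies (8). By Lemmas 7.1 and 7.2, each of these is approximated by $W_{\rho,\Lambda}$, with $\rho$ chosen first and $\Lambda$ afterward. By (13), the volume fraction is within $2\tau+3\rho$ of $\theta$. Letting $\tau\to0$ proves sufficiency.

The assertions on the gaps follow from the signs of $\ell_i(0)$ in Lemma 5.2 and from Section 6.3. □

**Proof of Theorem 3.2.** Necessity was shown in Section 4. For (a), apply Lemma 5.2 with $L=C$. Inserting (7) in the definition of $\Phi$ gives

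$$\Phi(\eta)\ge-p(\operatorname{tr}\eta+\gamma),\qquad p\ge0.$$

Hence, every minimizer $\eta$ in (9) satisfies $\operatorname{tr}\eta+\gamma\ge0$. Use this $\eta$ in Lemma 7.3. Since $\widehat\Phi\le\Phi$, we obtain

$$\limsup_{\Lambda\to\infty}W'_{\rho,\Lambda}(\xi)\le W(\xi).$$

On the other hand, Lemmas 7.2 and 7.3 give

$$\liminf_{\rho\to0}\ \liminf_{\Lambda\to\infty}W'_{\rho,\Lambda}(\xi)\ge\widehat W(\xi).$$

Letting $\widehat W\to W$ proves (a).

For (b), Lemma 4.2 allows the same argument with $\gamma=0$ and linear functions $\ell_i$. All gaps at the struts are then zero, and so is $g_0$. □

## 9. Examples and Scope

In this section, the solid is isotropic, with bulk modulus $K$ and shear modulus $G$.

**Corollary 9.1.** A rotation-invariant energy $W\ge0$ is attainable at volume fraction $\theta$, in the sense of Theorem 3.1, if and only if $\sqrt W$ and

$$\tfrac12K_\theta(\operatorname{tr}\xi)^2+G_\theta|\operatorname{dev}\xi|^2-W(\xi)$$

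are convex. Here,

$$K_\theta=\frac{4\theta KG}{4G+3(1-\theta)K},\qquad G_\theta=\frac{\theta G(9K+8G)}{9K+8G+6(1-\theta)(K+2G)}$$

are the Hashin–Shtrikman upper bounds.

**Proof.** These are the moduli of (4) for the uniform measure (Ref. 4). If (A2) holds for $\mu$, it holds for every rotation of $\mu$. The tensor (4) is concave in $\mu$, because inversion is convex on positive definite matrices. Averaging over rotations therefore gives (A2) for the uniform measure. □

**Example 9.1.** Damage models often use an energy $W=Q-d\psi$, with $0\le d\le1$, where $\psi$ is the part of the energy that cracks are supposed to release. Two common choices are

$$\psi_1=\tfrac12K(\operatorname{tr}\xi)_+^2+G|\operatorname{dev}\xi|^2,\qquad \psi_2=\tfrac12\lambda(\operatorname{tr}\xi)_+^2+G\sum_i(\xi_i)_+^2.$$

The first is due to Amor, Marigo, and Maurini (Ref. 19), and the second to Miehe, Welschinger, and Hofacker (Ref. 20). In the second, the $\xi_i$ are the principal strains, and we assume $\lambda=K-2G/3\ge0$.

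In both cases, $\psi$ and $Q-\psi$ are convex and homogeneous, and $\psi(-I)=0$. By Theorem 3.2(b), both laws are limits of frictionless crack patterns with no pores and no gaps.

**Example 9.2.** The law $W=(1-d)Q$, with $0<d\le1$, violates (6). It cannot be approached by pore-free designs with zero gaps. By Theorem 3.1 with $\theta=1$, it can be approached with zero gaps and vanishing porosity.

**Example 9.3.** The energy $W=\varepsilon\max\{\xi_{11}^2,\xi_{22}^2\}$ satisfies (A1) and is as small as we please. It is not attainable for any $\varepsilon>0$, even at $\theta=1$, because its kink violates (A2). Thus, a pointwise bound on the energy cannot replace the bound on its tangent stiffness.

**Remark 9.1.** The theorems describe the closure of the cell energies (3). They do not assert exact attainment by one design. The internal displacements of the construction grow with $\Lambda$, so the range of strains in which the linearized model is physically accurate shrinks as the approximation improves. Friction, buckling, and strength are not included. The planar problem is not covered, since the rods must pass each other and leave the free space connected.
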